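\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\tikzset{>=stealth}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\setminus}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Rt}{\mathfrak{R}}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\Des}{Des}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Harmonic functions and Shapley values on weighted directed acyclic multigraphs: a short proof}
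\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values divide the synergies of a system among its atomic parts. Forr\'e and Jansma defined them for module-valued functions on directed acyclic multigraphs and characterized them by three axioms: \emph{linearity}, \emph{weak elements} and \emph{flat hierarchy}. Their proof rests on a calculus of projection operators and total path weights.

We replace this calculus by one identity with a one-line proof: pushing the mass at a vertex down to its parents does not change the pairing with a harmonic function. Applied to the edge weights, the identity yields the main theorem. Applied to the synergies, it yields the second characterization, by the \emph{projection} property. The argument is self-contained, works over the original coefficient rings, and extends to edge and root weights.
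\end{abstract}

\section{Introduction}

A cooperative game can be described by the values of its coalitions or by their synergies, the amounts that coalitions add to what their parts already achieve. The Shapley value gives each player a share of each synergy. Forr\'e and Jansma \cite{FJ25} determined what these shares must be when the coalitions are the vertices of a directed acyclic multigraph (DAMG), the players are its roots, and the values lie in a module. We give a simpler proof of their theorem.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\begin{scope}
  \node (a) at (0,0) {$a:(1,1)$};
  \node (b) at (2.8,0) {$b:(0,2)$};
  \node (z) at (0.8,1.4) {$z:(\frac12,4)$};
  \node (y) at (1.9,2.8) {$y:(\frac13,6)$};
  \draw[->] (a) -- node[left] {$\frac12$} (z);
  \draw[->] (b) -- node[below left] {$\frac12$} (z);
  \draw[->] (z) -- node[left] {$\frac23$} (y);
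  \draw[->] (b) -- node[right] {$\frac13$} (y);
  \node at (1.4,-0.8) {$G$};
\end{scope}
\begin{scope}[xshift=5.4cm]
  \node (a2) at (0,0) {$a:(1,3)$};
  \node (b2) at (2.8,0) {$b:(0,4)$};
  \node (y2) at (1.4,2.8) {$y:(\frac13,6)$};
  \draw[->] (a2) -- node[left] {$\frac13$} (y2);
  \draw[->] (b2) to[bend left=12] node[left] {$\frac13$} (y2);
  \draw[->] (b2) to[bend right=12] node[right] {$\frac13$} (y2);
  \node at (1.4,-0.8) {$G^{\sm z}$};
\end{scope}
\begin{scope}[xshift=10.8cm]
  \node at (0,0) {$a:(1,5)$};
  \node at (2,0) {$b:(0,8)$};
  \node at (1,-0.8) {$G^{\sm\{z,y\}}$};
\end{scope}
\end{tikzpicture}
\caption{Each vertex $x$ is labelled by the share $s_a(x)$ of the root $a$ and the synergy $w(x)$. Each edge is labelled by its weight. A removed vertex hands its synergy to its parents according to the weights. The sum $\sum_x s_a(x)\,w(x)$ equals $5$ in all three graphs.}
\label{fig:sweep}
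\end{figure}

\paragraph{Guided tour via Figure~\ref{fig:sweep}}
Let $\pi^G(r,y)$ count the directed paths from a root $r$ to a vertex $y$, and let $\pi^G(y)$ count those from all roots. For a value function $v$ with synergy function $w=v'_G$, the Shapley value of \cite{FJ25} is
\begin{align}
  \boxed{\Sh^G_r(v)=\sum_{y\in V}s^G_r(y)\cdot v'_G(y),\qquad s^G_r(y):=\frac{\pi^G(r,y)}{\pi^G(y)}.}
  \label{eq:shapley}
\end{align}
Give each edge $x\to y$ the weight $\pi^G(x)/\pi^G(y)$, as in the figure. At every non-root, the share $s_a$ is then the weighted mean of its values at the parents. In other words, $s_a$ is \emph{harmonic}. So $a$ loses nothing when $z$ passes its synergy to its parents: instead of half of the four units at $z$, it gets all of the two units sent to $a$. The edge $z\to y$ is treated in the same way, since its weight $\frac23$ is also split between the parents of $z$. For the same reason, then, the share at $y$ stays $\frac13$. This observation drives our proof of the following result.

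\begin{theorem}[Main theorem of \cite{FJ25}, simplified]
\label{thm:intro}
Formula \eqref{eq:shapley} defines the only attribution rule for vector-valued functions on DAMGs that
\begin{enumerate}
  \item is linear in the value function,
  \item is unchanged when non-roots of zero synergy are removed and the paths through them are shortcut,
  \item on graphs without intermediate vertices, leaves each root its own synergy and splits every other synergy equally among the incoming edges.
\end{enumerate}
\end{theorem}

The precise statement, for modules, is Theorem~\ref{thm:main}.

\paragraph{Conceptual framing}
Removing a vertex changes the edge weights and the synergies. If the weights of the edges into a fixed vertex are viewed as a mass on its parents, both changes are the same operation, which we call \emph{sweeping}. Harmonic functions do not detect sweeping (Lemma~\ref{lem:sweep}), and the path counts, shares and vertex strengths of the theory are all harmonic for suitable weights. One computation therefore shows that they are all invariant, and that the Shapley value is too.

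\paragraph{Contributions}
The theorems and the definitions they involve are due to Forr\'e and Jansma. We prove their Theorem~6.3 in both directions, together with its Corollary~6.4, the second characterization (Theorem~1.3) and the weighted version (Theorem~C.14). For uniqueness we keep their reductions to flat and to edgeless graphs, which are already short. What we simplify is the theory that supports these reductions and proves existence.

In \cite{FJ25}, the rule is constructed by projecting onto the roots. It is shown to be invariant by proving that projections commute (Lemma~A.11), and is then identified with \eqref{eq:shapley} through three inductions on total path weights (Lemmas~A.7, A.16 and~5.2). Separate arguments treat path counts, normalization, efficiency and strengths (Lemmas~A.5, A.6, A.9 and~C.11). Several of these proofs contain a special case of the sweeping identity; in particular, Lemma~A.16 uses it for the synergy at a leaf. We state it for every harmonic function, every mass and every non-root. This makes the formula invariant under each single removal, so that neither the commutation lemma nor the separate construction of the rule is needed. We also do without the path bijection and the M\"obius function.

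\paragraph{Related work}
The Shapley value \cite{Sha53} was expressed through synergies, or dividends, by Harsanyi \cite{Har63}. These are M\"obius transforms in the sense of Rota \cite{Rot64}, and general systems for sharing them were studied in \cite{BT05}. For the theorem on DAMGs we know of no earlier proof other than that of \cite{FJ25}.

Our tools are classical. The sweeping identity is a discrete form of balayage from potential theory. Harmonic functions give conserved quantities in the same way for sandpiles \cite{CDVV05} and rotor walks \cite{HP09}. Removing a vertex is a step of Gaussian elimination, known as stochastic complementation for Markov chains \cite{Mey89} and as Kron reduction for electrical networks \cite{DB11}. Its compatibility with path sums is standard in automatic differentiation; see \cite[Section~3.1.3]{EAW23}. The passage from path counts to shares is a Doob transform \cite{Doo59}. A different connection between Shapley values and graph Laplacians appears in \cite{ST17}. No result of these works is assumed below.

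\paragraph{Outline of the paper}
Section~\ref{sec:damg} fixes notation. Section~\ref{sec:proj} proves the sweeping identity, Section~\ref{sec:shares} applies it to the shares, and Section~\ref{sec:shapley} deduces both characterizations. Section~\ref{sec:examples} treats two special cases. Appendix~\ref{app:weighted} adds edge and root weights.

\section{Directed acyclic multigraphs and M\"obius transforms}
\label{sec:damg}

\begin{definition}[Directed acyclic multigraph]
A \emph{DAMG} $G=(V,E)$ is a finite directed graph without directed cycles, in which parallel edges are allowed. If there is an edge $x\to y$, then $x$ is a \emph{parent} of $y$ and $y$ is a \emph{child} of $x$. The vertices without parents form the set $\Rt(G)$ of \emph{roots}. We call $G$ \emph{(hierarchically) flat} if every parent is a root.
\end{definition}

\begin{notation}
\leavevmode
\begin{enumerate}
  \item $E(x,y)$ is the set of edges from $x$ to $y$, and $E(y)$ is the set of all edges into $y$.
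  \item $\pi^G(x,y)$ counts the directed paths from $x$ to $y$, including the trivial path if $x=y$. We put $\pi^G(y):=\sum_{r\in\Rt(G)}\pi^G(r,y)\geq1$. If there is a directed path from $x$ to $y$, we write $x\in\Anc^G(y)$ and $y\in\Des^G(x)$. The label $G$ is dropped when it is clear.
  \item $\delta_y$ is the indicator function of $\{y\}$. The \emph{unanimity game} $\zeta_y$ is that of $\Des(y)$.
  \item An \emph{automorphism} $\alpha$ of $G$ permutes vertices and edges compatibly with tails and heads.
  \item Rings are commutative with $1$. For a ring $R$, an $R$-module $A$ and maps $f:V\to R$, $m:V\to A$, we write $\pair{f}{m}:=\sum_{x\in V}f(x)\cdot m(x)$.
\end{enumerate}
\end{notation}

\begin{definition}[M\"obius transform]
The \emph{M\"obius transform}, or \emph{synergy function}, of a \emph{value function} $v:V\to A$ is the solution $v'=v'_G$ of
\begin{align}
  v(x)=\sum_{y\in\Anc(x)}v'(y)\quad\text{for all }x\in V,
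  \qquad\text{that is,}\qquad v=\sum_{y\in V}\zeta_y\cdot v'(y).
  \label{eq:synergy}
\end{align}
A vertex $z$ is \emph{weak} for $v$ if $v'(z)=0$.
\end{definition}

There is exactly one solution, because the equation at $x$ gives $v'(x)$ in terms of $v(x)$ and the synergies of the proper ancestors of $x$. By this uniqueness, $\zeta_y'=\delta_y$, and $v\mapsto v'$ commutes with sums, with linear maps between modules, and with automorphisms of $G$.

\section{Projecting harmonic functions on directed acyclic multigraphs}
\label{sec:proj}

In this section $c:E\to R$ is any edge weight function. We collect the weights entering a vertex $y$ in the map
\begin{align}
  c_y:V\to R,\qquad c_y(x):=\sum_{e\in E(x,y)}c(e).
\end{align}

\begin{definition}[Harmonic function]
A map $f:V\to R$ is \emph{$c$-harmonic} if $f(y)=\pair{f}{c_y}$ for every non-root $y$.
\end{definition}

This is a recursion over parents. So every map $\Rt(G)\to R$ has exactly one \emph{$c$-harmonic extension}, whose values lie in the subring generated by the root values and the edge weights.

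\begin{definition}[Projection and sweeping]
Let $z$ be a non-root. The \emph{projection} $G^{\sm z}$ is obtained by deleting $z$ and its edges and inserting an edge $e_1e_2:x\to y$ for each pair of edges $e_1:x\to z$, $e_2:z\to y$. The weight function $c^{\sm z}$ equals $c$ on the old edges and $c(e_1)c(e_2)$ on $e_1e_2$. The \emph{sweep} of a map $m:V\to A$ along $c$ is
\begin{align}
  m^{\sm z}:V\sm\{z\}\to A,\qquad m^{\sm z}(x):=m(x)+c_z(x)\cdot m(z).
\end{align}
For a set $S$ of non-roots, $G^{\sm S}$, $c^{\sm S}$ and $m^{\sm S}$ are obtained by removing its elements one at a time.
\end{definition}

We never need to know that the order of removal is immaterial. The axioms will be verified for every order, and any one order suffices for uniqueness.

\begin{lemma}[Roots, ancestors and weak elements]
\label{lem:graph}
For a non-root $z$, the graph $G^{\sm z}$ is a DAMG with the same roots as $G$ and the same ancestor relation on $V\sm\{z\}$. If $z$ is weak for $v$, then the synergy function of $v|_{V\sm\{z\}}$ on $G^{\sm z}$ is $v'_G|_{V\sm\{z\}}$.
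\begin{proof}
A path through $z$ can be shortcut and a new edge can be expanded, so ancestry and acyclicity are preserved. Only the children of $z$ have their incoming edges changed, and each of them gets a new one because $z$ has a parent. Hence the roots are the same. For the last claim, omit the zero term $v'(z)$ from \eqref{eq:synergy}.
\end{proof}
\end{lemma}

\begin{lemma}[Sweeping identity]
\label{lem:sweep}
Let $f$ be $c$-harmonic, let $z$ be a non-root, and put $\bar f:=f|_{V\sm\{z\}}$. For every $R$-module $A$ and every $m:V\to A$,
\begin{align}
  \boxed{\pair{\bar f}{m^{\sm z}}=\pair{f}{m}.}
  \label{eq:sweep}
\end{align}
In particular, $\bar f$ is $c^{\sm z}$-harmonic. Thus removing $z$ does not change the harmonic extension of given root values at any remaining vertex.
\begin{proof}
Since $c_z(z)=0$ and $\pair{f}{c_z}=f(z)$, we have
\begin{align*}
  \pair{\bar f}{m^{\sm z}}=\sum_{x\neq z}f(x)\cdot m(x)+\pair{f}{c_z}\cdot m(z)=\pair{f}{m}.
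\end{align*}
Now take $m=c_y$ for a non-root $y\neq z$. Its sweep $x\mapsto c_y(x)+c_z(x)c_y(z)$ is exactly $(c^{\sm z})_y$. So \eqref{eq:sweep} reads $\pair{\bar f}{(c^{\sm z})_y}=\pair{f}{c_y}=f(y)$.
\end{proof}
\end{lemma}

\section{The path uniform shares of directed acyclic multigraphs}
\label{sec:shares}

We now show that the \emph{shares} $s_r=s^G_r$ from \eqref{eq:shapley} are harmonic and survive projection.

\begin{definition}[Path uniform weights]
The \emph{path uniform weight} of an edge $e:x\to y$ is $q(e)=q^G(e):=\pi(x)/\pi(y)$. The subring of $\Q$ generated by these weights is denoted by $\Z_G$.
\end{definition}

\begin{lemma}[Properties of the shares]
\label{lem:shares}
Let $r$ be a root of a DAMG $G$.
\begin{enumerate}[label=(\roman*)]
  \item The share $s_r$ is the $q$-harmonic extension of $\delta_r$. In particular, its values lie in $\Z_G$.
  \item For a non-root $z$, the share of $r$ in $G^{\sm z}$ is the restriction of $s_r$, and the path uniform weight function of $G^{\sm z}$ is $q^{\sm z}$. In particular, every $\Z_G$-module is a $\Z_{G^{\sm z}}$-module.
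  \item The shares of all roots sum to $1$, the share $s_r$ vanishes outside $\Des(r)$, and $s_{\alpha(r)}\circ\alpha=s_r$ for every automorphism $\alpha$.
\end{enumerate}
\begin{proof}
Let $\one$ give every edge the weight $1$. Sorting paths by their last edge shows that $\pi(r,\cdot)$ and $\pi(\cdot)$ are the $\one$-harmonic extensions of $\delta_r$ and of the constant $1$.

(i) On the roots $s_r=\delta_r$, and at a non-root $y$,
\begin{align*}
  \pair{s_r}{q_y}=\sum_{x\in V}\frac{\pi(r,x)}{\pi(x)}\cdot\frac{\pi(x)}{\pi(y)}\,|E(x,y)|=\frac{\pi(r,y)}{\pi(y)}=s_r(y).
\end{align*}

(ii) Since $\one^{\sm z}=\one$, Lemma~\ref{lem:sweep} shows that removing $z$ changes neither $\pi(r,\cdot)$ nor $\pi(\cdot)$. So the shares and the weights of the old edges are unchanged. A new edge $e_1e_2:x\to y$ gets the weight $\pi(x)/\pi(y)=q(e_1)q(e_2)$.

(iii) All three statements are read off from $s_r(y)=\pi(r,y)/\sum_{u\in\Rt(G)}\pi(u,y)$.
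\end{proof}
\end{lemma}

\section{Shapley values on directed acyclic multigraphs}
\label{sec:shapley}

A \emph{rule} $\Phi$ specifies an element $\Phi^G_r(v)\in A$ for each DAMG $G$, root $r$, $\Z_G$-module $A$ and value function $v:V\to A$. All properties below are required for all such data. By Lemma~\ref{lem:shares}(i), formula \eqref{eq:shapley} defines a rule, namely
\begin{align}
  \Sh^G_r(v)=\pair{s^G_r}{v'_G}.
  \label{eq:pairing}
\end{align}

\begin{theorem}[Main result; {\cite[Theorem~6.3]{FJ25}}]
\label{thm:main}
The rule $\Sh$ has the following three properties, and no other rule does.
\begin{enumerate}
  \item \emph{$A$-linearity}: If $K$ is a $\Z_G$-algebra and $A$ is a $K$-module, then for finitely many $v_i:V\to K$ and $a_i\in A$,
  \begin{align*}
    \Phi^G_r\Big(\sum_i v_i\cdot a_i\Big)=\sum_i\Phi^G_r(v_i)\cdot a_i.
  \end{align*}
  \item \emph{Weak elements}: If $W$ is a set of non-roots that are weak for $v$, then
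  \begin{align*}
    \Phi^G_r(v)=\Phi^{G^{\sm W}}_r(v|_{V\sm W}).
  \end{align*}
  \item \emph{Flat hierarchy}: If $G$ is flat, then for $\zeta_y:V\to\Z_G$,
  \begin{align*}
    \Phi^G_r(\zeta_y)=\begin{cases}
      \delta_r(y), & y\in\Rt(G),\\
      |E(r,y)|/|E(y)|, & y\notin\Rt(G).
    \end{cases}
  \end{align*}
\end{enumerate}
For uniqueness, property~1 is needed only with $K=\Z_G$.
\begin{proof}
\emph{Existence.} The rule $\Sh$ is $A$-linear because $(\sum_i v_i\cdot a_i)'=\sum_i v_i'\cdot a_i$.

Removing a weak non-root restricts both arguments of the pairing \eqref{eq:pairing}, by Lemmas~\ref{lem:shares}(ii) and~\ref{lem:graph}, so the sum loses only a zero term. The other elements of $W$ remain weak non-roots, and repeating the step gives property~2.

Finally, $\Sh^G_r(\zeta_y)=s_r(y)$, which is $\delta_r(y)$ if $y$ is a root. If $G$ is flat and $y$ is a non-root, then $q_y$ is supported on the roots, and Lemma~\ref{lem:shares}(i) gives
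\begin{align}
  s_r(y)=\pair{s_r}{q_y}=q_y(r)=|E(r,y)|/|E(y)|.
  \label{eq:flat}
\end{align}

\emph{Uniqueness.} Let $\Phi$ have the three properties. By \eqref{eq:synergy} and property~1,
\begin{align*}
  \Phi^G_r(v)=\sum_{y\in V}\Phi^G_r(\zeta_y)\cdot v'(y).
\end{align*}
All non-roots other than $y$ are weak for $\zeta_y$. Removing them leaves a graph $H$ with at most one non-root, which is therefore flat. By Lemma~\ref{lem:graph}, $\zeta_y$ restricts to the unanimity game of $y$ on $H$. Property~2 gives $\Phi^G_r(\zeta_y)=\Phi^H_r(\zeta_y)$, and property~3 prescribes the right-hand side. (Property~1 on $H$, with the single coefficient $1\in\Z_G$, shows that it does not matter whether $\zeta_y$ is read in $\Z_H$ or in $\Z_G$.) So there is at most one such rule.
\end{proof}
\end{theorem}

\begin{corollary}[Classical properties]
\label{cor:classical}
The rule $\Sh$ also has the following properties.
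\begin{enumerate}[start=4]
  \item \emph{$K$-linearity}: If $A$ is a module over a $\Z_G$-algebra $K$, then $v\mapsto\Sh^G_r(v)$ is $K$-linear.
  \item \emph{Efficiency}: $\sum_{r\in\Rt(G)}\Sh^G_r(v)=\sum_{y\in V}v'(y)$.
  \item \emph{Null root}: If $v'$ vanishes on $\Des(r)$, then $\Sh^G_r(v)=0$.
  \item \emph{Symmetry}: $\Sh^G_{\alpha(r)}(v)=\Sh^G_r(v\circ\alpha)$ for every automorphism $\alpha$. If $v'\circ\alpha=v'$ on $\Des(r)$, then both sides equal $\Sh^G_r(v)$.
\end{enumerate}
\begin{proof}
Property~4 holds because $v\mapsto v'$ is $K$-linear. Properties~5 and~6 follow from the first two statements of Lemma~\ref{lem:shares}(iii). The third gives
\begin{align*}
  \Sh^G_{\alpha(r)}(v)=\pair{s_{\alpha(r)}\circ\alpha}{v'\circ\alpha}=\pair{s_r}{v'\circ\alpha}=\Sh^G_r(v\circ\alpha),
\end{align*}
and the last pairing involves $v'\circ\alpha$ only on $\Des(r)$.
\end{proof}
\end{corollary}

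So far we have swept only edge weights. Sweeping the synergy gives the second characterization. For a set $S$ of non-roots, let $v^{\sm S}$ be the value function on $G^{\sm S}$ whose synergy function is the sweep $(v')^{\sm S}$ along $q$.

\begin{theorem}[Characterization via projection]
\label{thm:projection}
The rule $\Sh$ has the following two properties, and no other rule does.
\begin{enumerate}[start=8]
  \item \emph{Projection}: $\Phi^G_r(v)=\Phi^{G^{\sm S}}_r(v^{\sm S})$ for every set $S$ of non-roots.
  \item \emph{Edgeless graph}: If $E=\emptyset$, then $\Phi^G_r(v)=v(r)$.
\end{enumerate}
\begin{proof}
By Lemma~\ref{lem:shares}(i) and~(ii), property~8 for one vertex is \eqref{eq:sweep} with $c=q$, $f=s_r$ and $m=v'$. The new weights are again path uniform, so the step can be repeated. If $E=\emptyset$, then $s_r=\delta_r$ and $v'=v$, which gives property~9. Conversely, with $S=V\sm\Rt(G)$ the two properties force
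\begin{align}
  \Phi^G_r(v)=v^{\sm S}(r)=(v')^{\sm S}(r),
  \label{eq:to-roots}
\end{align}
so at most one rule has both.
\end{proof}
\end{theorem}

\section{Examples and corner cases}
\label{sec:examples}

\begin{example}[Boolean algebras]
Let $G$ be the Hasse diagram of the non-empty subsets of a finite set. Then $\pi(U)=|U|!$, and $\pi(\{i\},U)=(|U|-1)!$ for $i\in U$. So \eqref{eq:shapley} is the classical formula $\sum_{U\ni i}v'(U)/|U|$. For $|U|=k\geq2$, each of the $k$ edges into $U$ has weight $1/k$, and $k-1$ of them start at a set containing a given $i\in U$. Harmonicity of the share of $i$ is the equation $\frac1k=(k-1)\cdot\frac1{k-1}\cdot\frac1k$.
\end{example}

\begin{example}[Vector spaces]
Theorems~1.1 and~1.3 of \cite{FJ25} concern rules that are defined only for $\Q$-vector spaces. Existence is then a special case of Section~\ref{sec:shapley}. The uniqueness arguments involve no module other than $A$ and the ring of scalars, so they apply with $\Q$ in place of $\Z_G$ and $\Z_H$.
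\end{example}

\section{Conclusion}

The Shapley value of a root is the pairing of the synergy function with the harmonic extension of that root's indicator. Removing a vertex sweeps the edge weights and the synergies by the same formula, and pairings with harmonic functions are conserved under sweeping. This supplies the invariance behind both characterizations. As the appendix shows, general weights only change which harmonic functions are used.

\appendix

\section{Shapley values on weighted directed acyclic multigraphs}
\label{app:weighted}

Apart from the last equality in \eqref{eq:flat}, Section~\ref{sec:shapley} uses the weights and the shares only through Lemma~\ref{lem:shares}. It remains to extend that lemma.

\begin{definition}[Weighted DAMGs and their shares]
Fix a ring $R$. An \emph{$R$-DAMG} is a DAMG $G$ with edge weights $\varsigma:E\to R$ and root weights $\tau:\Rt(G)\to R$. Its automorphisms must preserve $\varsigma$ and $\tau$. Its projection $G^{\sm z}$ carries the edge weights $\varsigma^{\sm z}$ and the same root weights.

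We extend $\tau$ to a $\varsigma$-harmonic function on $V$, the \emph{strength}, and write $\sigma(r,\cdot)$ for the $\varsigma$-harmonic extension of $\delta_r$. These are the recursions that define $\tau$ and $\sigma$ in \cite[Section~C.1]{FJ25}. Let $L_G$ be the localization of $R$ at the strengths of the non-roots. In $L_G$ we define the \emph{induced weights} and the \emph{shares} by
\begin{align}
  q(e):=\frac{\tau(x)\,\varsigma(e)}{\tau(y)}\quad\text{for }e:x\to y,
  \qquad\qquad
  s_r(y):=\frac{\tau(r)\,\sigma(r,y)}{\tau(y)},
\end{align}
where the second fraction is read as $\delta_r(y)$ if $y$ is a root. Let $R_q\subseteq L_G$ be the $R$-subalgebra generated by the induced weights.
\end{definition}

\begin{lemma}[Properties of the weighted shares]
\label{lem:weighted}
Lemma~\ref{lem:shares} holds for $R$-DAMGs, with the induced weights in place of the path uniform ones and $R_q$ in place of $\Z_G$. In part~(ii), the equalities and the restriction of scalars are taken along the canonical map $L_{G^{\sm z}}\to L_G$.
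\begin{proof}
(i) We have $s_r=\delta_r$ on the roots and $s_r(x)\tau(x)=\tau(r)\sigma(r,x)$ at every vertex $x$. So at a non-root $y$,
\begin{align*}
  \pair{s_r}{q_y}=\frac{\tau(r)}{\tau(y)}\,\pair{\sigma(r,\cdot)}{\varsigma_y}=s_r(y).
\end{align*}

(ii) By Lemma~\ref{lem:sweep} with $c=\varsigma$, removing $z$ changes neither $\tau$ nor $\sigma(r,\cdot)$. Hence the canonical map exists, and it preserves the shares and the induced weights of the old edges. It sends the induced weight of a new edge $e_1e_2:x\to y$ to $\tau(x)\varsigma(e_1)\varsigma(e_2)/\tau(y)=q(e_1)q(e_2)$. In particular, it maps the coefficient ring of $G^{\sm z}$ into $R_q$.

(iii) Harmonic functions that agree on the roots are equal. Therefore
\begin{align*}
  \sum_{r\in\Rt(G)}\tau(r)\,\sigma(r,\cdot)=\tau,\qquad
  \tau\circ\alpha=\tau,\qquad
  \sigma(\alpha(r),\alpha(\cdot))=\sigma(r,\cdot),
\end{align*}
which gives the first and third statements. The set $V\sm\Des(r)$ is closed under taking parents and does not contain $r$, so the recursion gives $\sigma(r,\cdot)=0$ on it.
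\end{proof}
\end{lemma}

\begin{theorem}[Weighted main result; {\cite[Theorem~C.14]{FJ25}}]
\label{thm:weighted}
Consider rules for $R_q$-module-valued functions on all $R$-DAMGs, or on any class of them that is closed under removing non-roots. Read properties 1--9 with $R_q$ in place of $\Z_G$, and replace the fraction in property~3 by
\begin{align}
  \frac{\tau(r)\,\varsigma_y(r)}{\sum_{u\in\Rt(G)}\tau(u)\,\varsigma_y(u)}.
  \label{eq:weighted-flat}
\end{align}
Then the following conditions on a rule $\Phi$ are equivalent, and they imply properties 4--7:
\begin{enumerate}[label=(\alph*)]
  \item $\Phi$ has properties 1--3, where $K=R_q$ suffices in property~1;
  \item $\Phi$ has properties 8 and~9;
  \item $\displaystyle\Phi^G_r(v)=\sum_{y\in V}\frac{\tau(r)\,\sigma(r,y)}{\tau(y)}\cdot v'_G(y)$;
  \item $\Phi^G_r(v)=(v'_G)^{\sm S}(r)$, where $S=V\sm\Rt(G)$ and the sweep is along $q$.
\end{enumerate}
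\begin{proof}
On a flat graph the denominator of \eqref{eq:weighted-flat} is $\tau(y)$, so the fraction equals $q_y(r)$. This replaces the last equality in \eqref{eq:flat}, and Lemma~\ref{lem:weighted} replaces Lemma~\ref{lem:shares}. The proofs in Section~\ref{sec:shapley} pass only from a graph to its projections, so they stay within the class. That of Theorem~\ref{thm:main} gives (a)$\Leftrightarrow$(c), that of Theorem~\ref{thm:projection} gives (b)$\Leftrightarrow$(c), and that of Corollary~\ref{cor:classical} gives properties 4--7. By \eqref{eq:to-roots}, conditions (c) and~(d) describe the same rule.
\end{proof}
\end{theorem}

\begin{remark}[Prescribed projection weights]
Appendix~B of \cite{FJ25} treats graphs with given \emph{normalized} weights, meaning that $\sum_x\varsigma_y(x)=1$ at every non-root $y$. This says that the constant $1$ is $\varsigma$-harmonic, so by Lemma~\ref{lem:sweep} these graphs form a class closed under removing non-roots. With $\tau=1$ we get $q=\varsigma$ and $R_q=R$. Theorem~\ref{thm:weighted} therefore also contains the two characterizations in that setting \cite[Theorems~B.9 and~B.11]{FJ25}.
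\end{remark}

\end{document}
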